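# A Sharp Approximation Threshold for Risk-averse Submodular Optimization with Correlated Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a single set that maximizes the Conditional-Value-at-Risk (CVaR) of a monotone submodular utility under a matroid constraint. The guarantee of Zhou and Tokekar for this problem has an additive loss proportional to $\Gamma(1/\alpha-1)$, where $\alpha$ is the risk level and $\Gamma$ bounds the utility. They left open whether the dependence on $\alpha$ can be removed. We answer this question for utilities that never exceed a known failure-free submodular utility and lose at most a fraction $q$ of it in expectation. This is the case when each sensor fails with probability at most $q$. The failures may be arbitrarily correlated, and are given as an explicit list of scenarios. If $q>\alpha$, it is NP-hard even to decide whether the optimum is positive. If $q\le\alpha$, a greedy algorithm gives a $1/40$-approximation at every risk level. We find the exact limit for weighted coverage in which each sensor misses each of its targets with probability at most $q$. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm attains $(1-1/e)\mathrm{OPT}-\frac{\Gamma}{e}(q/\alpha-1)_+-\epsilon\Gamma$ in expectation. Wherever this bound is positive, it is optimal up to the $\epsilon$ term unless RP = NP.

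## 1 Introduction

A robot team often has to commit to a selection before it learns which members will work. Two examples are:

- *Environment monitoring:* Which sensors should be placed, when one power outage can disable many of them?
- *Mobility-on-demand:* Which vehicles should be dispatched, when one road closure can delay many of them?

Zhou and Tokekar [1] model such decisions as
$$\max_{\mathcal S\in\mathcal I}\ \mathrm{CVaR}_\alpha(\mathcal S).\tag{1}$$
Here $\mathcal I$ is a matroid, and $\mathrm{CVaR}_\alpha(\mathcal S)$ is the average of a random submodular utility $f(\mathcal S,y)$ over its worst $\alpha$-fraction of outcomes. Their Sequential Greedy Algorithm (SGA) searches over thresholds in $[0,\Gamma]$ with step $\Delta$. Its stated guarantee is
$$\frac{\mathrm{OPT}-\Delta}{1+k_f}-\frac{k_f}{1+k_f}\,\Gamma\Big(\frac1\alpha-1\Big),\tag{2}$$
where $k_f\in[0,1]$ is a curvature. They name the removal of $\alpha$ from the last term as an open direction.

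Consider sensors that each fail with probability $q=0.01$, and a user with $\alpha=0.05$. For $k_f=1$, the last term of (2) is $9.5\,\Gamma$, so the bound says nothing. Yet a standard algorithm that ignores the failures has ratio $(1-q/\alpha)(1-1/e)$. This ratio falls to zero as $q$ approaches $\alpha$, which suggests that the problem becomes harder gradually. We show that the change is abrupt. A constant ratio is possible up to and including $q=\alpha$, and no ratio is possible beyond it unless P = NP.

**Related work.** Maehara [3] showed that (1) has no multiplicative approximation in general, under standard complexity assumptions. The later version [2] of [1] keeps the additive term in (2). Ohsaka and Yoshida [4], Wilder [5], and Soma and Yoshida [6] obtain guarantees for portfolios of sets or for continuous decisions. Wu and Küçükyavuz [7] give an exact method without a polynomial time bound. Zhou, Gu, Du and Sun [8] treat a two-stage problem whose scenarios are totally ordered, so that CVaR becomes an expectation. Orlin, Schulz and Udwani [9] study worst-case removal of a bounded number of elements. We know of no earlier single-set guarantee that stays bounded away from zero as $q\to\alpha$ under arbitrary correlation.

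Our lower bound is a short reduction from Feige's theorem [10], and most of the work lies in showing that it is tight. For this we build on pipage rounding for coverage [11], on enumerating large elements and using concentration for the rest [12], and on the Poisson-clock argument of Calinescu, Chekuri, Pál and Vondrák [13].

**Contributions.** Our results concern the $q$-reliable instances of Section 3, with explicitly listed scenarios. Let $\theta=q/\alpha$.

- We prove that it is NP-hard to exceed the positive part of $(1-1/e)\mathrm{OPT}-\frac\Gamma e(\theta-1)_+$ by a constant fraction of $\Gamma$. For $\theta>1$, this rules out every multiplicative guarantee (Theorem 1).
- We give a deterministic $1/40$-approximation for all monotone submodular utilities with $\theta\le1$ (Theorem 2). SGA itself has no constant ratio on this class (Example 1).
- For $q$-reliable coverage instances, we match the lower bound in expectation, up to $\epsilon\Gamma$, for all $q$ and $\alpha$ (Theorem 3). On these instances the best ratio is thus $1-1/e$ for each fixed $\theta<1$, and zero for each fixed $\theta>1$, unless RP = NP.

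**Organization of the paper.** Section 2 fixes notation, and Section 3 defines the model. Section 4 gives the lower bound, and Section 5 gives the two algorithms. Section 6 lists open questions. The appendix states the cited tools and contains all proofs.

## 2 Background and Preliminaries

We write $(z)_+=\max\{z,0\}$, $\mathcal T+i=\mathcal T\cup\{i\}$, and $\rho=1-1/e$. The ground set $\mathcal X$ has $n$ elements. The matroid $\mathcal I$ has no loops and is given by an independence oracle. For a vector $x$ with entries in $[0,1]$, the random set $\mathcal R(x)$ contains each $i$ independently with probability $x_i$.

### 2.1 Risk measures

The scenario $y$ is drawn from an explicit finite list $\mathcal Y$ with positive rational probabilities $p_y$. Such a list may, for instance, be the sample used by the oracle of [1]. Each $f(\cdot,y)$ is monotone, submodular, and normalized, meaning $f(\emptyset,y)=0$. For $\alpha\in(0,1]$, define
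$$H(\mathcal S,\tau)=\tau-\frac1\alpha\,\mathbb E\big[(\tau-f(\mathcal S,y))_+\big],\qquad \mathrm{CVaR}_\alpha(\mathcal S)=\max_{\tau\in\mathbb R}H(\mathcal S,\tau).$$
The maximum is attained at the Value-at-Risk $\mathrm{VaR}_\alpha(\mathcal S)=\min\{\tau:\Pr[f(\mathcal S,y)\le\tau]\ge\alpha\}$ [15]. The function $H$ is monotone and submodular in $\mathcal S$, and concave in $\tau$ [1, Lemmas 1 and 2].

Let $\mathcal S^\star$ be optimal for (1), with value $\mathrm{OPT}$, and let $\tau^\star=\mathrm{VaR}_\alpha(\mathcal S^\star)$. We let $\Gamma$ be any upper bound on $\tau^\star$. Our algorithms do not need to know it. If $\tau^\star=0$, every set is optimal, so the analysis of the algorithms assumes $\tau^\star>0$.

## 3 Problem Formulation and Case Studies

### 3.1 Problem Formulation

An instance is **$q$-reliable** if it comes with a normalized monotone submodular *nominal utility* $g$ such that, for all $\mathcal S$ and $y$,
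$$f(\mathcal S,y)\le g(\mathcal S)\qquad\text{and}\qquad \mathbb E[f(\mathcal S,y)]\ge(1-q)\,g(\mathcal S).$$
Both $f$ and $g$ are given by value oracles.

**Problem 1.** Given a $q$-reliable instance and $\alpha$, find $\mathcal S\in\mathcal I$ that maximizes $\mathrm{CVaR}_\alpha(\mathcal S)$.

Every instance of (1) is $1$-reliable, with $g=\sum_y f(\cdot,y)$. The next lemma shows how reliability enters through $\theta=q/\alpha$. It also supplies a short list of thresholds.

**Lemma 1.** *In a $q$-reliable instance, the following hold.*

*(a) If $g(\mathcal S)\ge\tau>0$, then $H(\mathcal S,\tau)\ge(1-\theta)\tau$.*

*(b) We have $g(\mathcal S^\star)\ge\tau^\star\ge\mathrm{OPT}\ge(1-\theta)\tau^\star$. Moreover, $H(\mathcal S^\star,\tau)\ge(\tau/\tau^\star)\mathrm{OPT}$ for $0\le\tau\le\tau^\star$.*

*(c) For $\kappa>1$, let $\mathcal D_\kappa$ consist of the positive numbers $\kappa^jf(\{i\},y)/6$ with $i\in\mathcal X$, $y\in\mathcal Y$, and integer $0\le j\le\log_\kappa(6n)$. Then $\mathcal D_\kappa$ meets $(z/\kappa,z]$ for every $z\in[\tau^\star/6,\tau^\star]$.*

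### 3.2 Case Studies

**Sensor failures.** Let $f(\mathcal S,y)=g(\mathcal S\cap\mathcal W_y)$, where $\mathcal W_y$ is the set of working sensors and $\Pr[i\notin\mathcal W_y]\le q$ for each $i$. Order $\mathcal S$, and give each sensor its marginal value over its predecessors. By submodularity, $g(\mathcal S\cap\mathcal W_y)$ is at least the sum of these values over the working sensors. The instance is therefore $q$-reliable, whatever the correlation between failures.

**Coverage.** A **$q$-reliable coverage instance** lists targets $u\in\mathcal U$ with rational weights $w_u\ge0$. Element $i$ nominally covers $\mathcal A_i\subseteq\mathcal U$. In scenario $y$ it covers $\mathcal A_i^y\subseteq\mathcal A_i$, where
$$\Pr[u\notin\mathcal A_i^y]\le q\qquad\text{for every }u\in\mathcal A_i.$$
The utilities are $g(\mathcal S)=w(\bigcup_{i\in\mathcal S}\mathcal A_i)$ and $f(\mathcal S,y)=w(\bigcup_{i\in\mathcal S}\mathcal A_i^y)$. A nominally covered target stays covered with probability at least $1-q$, so the instance is $q$-reliable.

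Both utilities studied in [1] are coverage functions. For monitoring, the targets are the cells cut out by the visibility regions. For mobility-on-demand, they are the intervals between consecutive efficiency values at each demand, weighted by length. The latter instance is $q$-reliable when each vehicle–demand pair attains its highest efficiency with probability at least $1-q$.

## 4 Lower Bound and Example

**Theorem 1.** *Fix rational numbers $\alpha\in(0,1]$, $q\in[0,1]$, $v\in(0,1]$ and $\epsilon>0$. For $q$-reliable coverage instances with a cardinality constraint and $g\le\Gamma=1$, it is NP-hard to distinguish*
$$\mathrm{OPT}=v\qquad\text{from}\qquad\mathrm{OPT}\le\Big(\rho v-\frac{(\theta-1)_+}{e}+\epsilon\Big)_+ .$$
*If $\theta>1$, this holds with a single target that every working sensor covers.*

For $\theta>1$, small $v$ and $\epsilon$ make the right-hand side zero. It is then NP-hard to decide whether $\mathrm{OPT}>0$.

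The theorem also limits randomized algorithms. CVaR can be evaluated exactly and is at most $1$ here. An algorithm whose expected value exceeds the right-hand side by a constant, whenever $\mathrm{OPT}=v$, would therefore give RP = NP.

For $\theta\le1$, the theorem leaves room for a constant ratio. SGA does not achieve one.

**Example 1.** Let $q=\alpha\le1/2$ and $\zeta\in(0,1)$. Three sensors cover one target of weight $\Gamma=1$, and the only constraint forbids choosing both 1 and 2. Sensors 2 and 3 fail on disjoint events of probability $\alpha$. Sensor 1 fails with probability $(1-\zeta)\alpha$, and only when sensor 3 fails. Then $\{2,3\}$ has CVaR $1$. At every positive threshold, SGA first takes sensor 1, the most reliable. It returns $\{1,3\}$, whose CVaR is $\zeta$.

## 5 Algorithms and Analysis

The additive term in (2) arises because greedy starts from $H(\emptyset,\tau)=-\tau(1/\alpha-1)$. By Lemma 1(a), a starting set of nominal value at least $\tau$ replaces $1/\alpha$ by $\theta$. We call a starting set a *seed*. The difficulty is that a seed may block the elements of $\mathcal S^\star$ that matter in the worst scenarios.

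### 5.1 Seeded Greedy Algorithm

The algorithm has four stages.

*a) Thresholds.* Run stages b) and c) for each $\tau\in\mathcal D_{4/3}$.

*b) Seeds.* Run greedy on $g$, using only the elements with $g(\{i\})<\tau$, to get a base $\mathcal B$ of this restriction. Let $\mathcal B_1$ be its shortest prefix with $g(\mathcal B_1)\ge\tau$, or all of $\mathcal B$ if there is none. Let $\mathcal B_2=\mathcal B\setminus\mathcal B_1$. The seeds are $\mathcal B$, $\mathcal B_1$, $\mathcal B_2$, and all singletons of $\mathcal X$.

*c) Completion.* Extend each seed to a base of $\mathcal I$ by running greedy on $H(\cdot,\tau)$.

*d) Selection.* Return the set of largest CVaR among those found and $\emptyset$.

### 5.2 Performance Analysis of the Seeded Greedy Algorithm

**Theorem 2.** *On every $q$-reliable instance, the Seeded Greedy Algorithm runs in polynomial time and returns $\mathcal S\in\mathcal I$ with*
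$$\mathrm{CVaR}_\alpha(\mathcal S)\ge\frac{\mathrm{OPT}}{40}-\frac{2}{15}(\theta-1)_+\Gamma .$$

Together with Theorem 1, this gives a dichotomy. Unless P = NP, Problem 1 has a multiplicative approximation if and only if $q\le\alpha$. We have not optimized the constant.

### 5.3 Scenario Rounding Algorithm

This algorithm takes a coverage instance and $\epsilon\in(0,1]$. Put $\eta=1/\lceil8/\epsilon\rceil$ and $\delta=\eta^4$. There are again four stages.

*a) Enumeration.* Try each $\tau\in\mathcal D_{1+\eta}$ and each seed $\mathcal S_0\in\mathcal I$ with $|\mathcal S_0|\le1/\delta$. Let $a=g(\mathcal S_0)$. If $a\ge\tau$, extend $\mathcal S_0$ by continuous greedy on $H(\cdot,\tau)$, and skip stages b) and c).

*b) Linear program.* Let $b=\tau-a>0$. Call the targets in $\bigcup_{i\in\mathcal S_0}\mathcal A_i$ *old*. The other targets are *new* and form $\mathcal U_1$. Keep the elements
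$$\mathcal X'=\{i\notin\mathcal S_0:\ w(\mathcal A_i\cap\mathcal U_1)\le\delta\tau\}.$$
Let $P$ be the polytope of the matroid obtained by contracting $\mathcal S_0$ and restricting to $\mathcal X'$.

For $\mathcal T\subseteq\mathcal X'$, let $m_y(\mathcal T)$ be the old weight missed by $\mathcal S_0\cup\mathcal T$ in scenario $y$. Let $N_y(\mathcal T)$ be the new weight that it covers. Thus
$$f(\mathcal S_0\cup\mathcal T,y)=a-m_y(\mathcal T)+N_y(\mathcal T).\tag{3}$$
Let $\mathcal U_0^y$ be the old targets missed by $\mathcal S_0$ in scenario $y$, and let $M_y=m_y(\emptyset)$ be their weight. Reliability gives $\mathbb E[M_y]\le qa$. For $z\in[0,1]^{\mathcal X'}$, write $z(u)=\sum_{i:u\in\mathcal A_i}z_i$ and $z(u,y)=\sum_{i:u\in\mathcal A_i^y}z_i$.

For each $y$ and each $\mathcal K\subseteq\mathcal X'$ with $|\mathcal K|\le1/\delta$, let $Q_{y,\mathcal K}$ be the polytope of triples $(z,\mu,\nu)$ such that $z\in[0,1]^{\mathcal X'}$ and
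$$z_i=1\ \text{ for } i\in\mathcal K,\qquad z_i=0\ \text{ whenever } m_y(\mathcal K)-m_y(\mathcal K+i)>\delta\tau,\tag{4}$$
$$\sum_{u\in\mathcal U_0^y}w_u(1-z(u,y))_+\le\mu\le M_y,\tag{5}$$
$$0\le\nu\le b+\mu,\qquad \nu\le\sum_{u\in\mathcal U_1}w_u\min\{1,z(u,y)\}.\tag{6}$$
With $\sigma_y=b+\mu_y-\nu_y$, solve
$$\begin{aligned}\min\quad&\mathbb E[\sigma_y]\\ \text{s.t.}\quad&x\in P,\qquad\sum_{u\in\mathcal U_1}w_u\min\{1,x(u)\}\ge b,\\&(x,\mu_y,\nu_y)\in\operatorname{conv}\bigcup_{\mathcal K}Q_{y,\mathcal K}\quad\text{for all }y\in\mathcal Y.\end{aligned}\tag{7}$$

*c) Rounding.* If (7) is feasible, apply randomized pipage rounding to an optimal $x$. This gives a set $\mathcal T$, and we record $\mathcal S_0\cup\mathcal T$.

*d) Selection.* Return the set of largest CVaR among those found and $\emptyset$.

### 5.4 Performance Analysis of the Scenario Rounding Algorithm

**Theorem 3.** *On every $q$-reliable coverage instance, the Scenario Rounding Algorithm returns $\mathcal S\in\mathcal I$ with*
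$$\mathbb E[\mathrm{CVaR}_\alpha(\mathcal S)]\ge\rho\,\mathrm{OPT}-\frac{\tau^\star}{e}(\theta-1)_+-\epsilon\tau^\star .$$
*Its running time is $n^{O(1/\epsilon^4)}$ times a polynomial in the input size. If $\theta<1$, running it with $\epsilon(1-\theta)$ in place of $\epsilon$ gives a $(1-1/e-\epsilon)$-approximation in expectation.*

Since $\tau^\star\le\Gamma$, this matches Theorem 1 for all $q$, $\alpha$ and $v$. The exponent of the running time does not depend on $\alpha$. For $q=1$, the bound is the one obtained by using continuous greedy inside SGA.

The threshold $\theta=1$ comes from a balance of two terms. The seed contributes $a$ rather than $\rho a$, a gain of $a/e$. Its failures cost $\mathbb E[M_y]/(e\alpha)\le\theta a/e$.

The proof uses three lemmas. The first is the Poisson-clock argument of [13], with the parts of a mixture taken in a chosen order. For weights $\pi_j$, we write $\pi\{\cdot\}$ for the total weight of the indices that satisfy a condition.

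**Lemma 2.** *Let $h$ be a normalized monotone set function, and let $x=\sum_j\pi_jz^j$ be a convex combination of vectors with entries in $[0,1]$. Suppose that $\lambda_j\ge0$ and $\gamma\ge0$ satisfy*
$$\sum_iz_i^j\,[h(\mathcal T+i)-h(\mathcal T)]\ge\lambda_j-h(\mathcal T)-\gamma\qquad\text{for all }j\text{ and }\mathcal T.\tag{8}$$
*Then $\mathbb E[h(\mathcal R(x))]\ge\int_0^\infty(1-e^{-\pi\{\lambda_j>s\}})\,ds-\gamma$.*

The second is a standard concentration estimate.

**Lemma 3.** *Let $h$ be normalized, monotone and submodular, with $h(\{i\})\le\delta\tau$ for all $i$. If $0\le c\le\min\{\tau,\mathbb E[h(\mathcal R(x))]\}$, then $\mathbb E[(c-h(\mathcal R(x)))_+]\le\sqrt\delta\,\tau$.*

The third is the main step. In a given scenario, a good set may recover the lost old targets, or it may make up for them with extra new targets. The program (7) can mix these options, and the lemma shows that mixing causes no further loss.

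**Lemma 4.** *Let $(x,\mu,\nu)$ be feasible for (7), and let $\hat\tau=a+\rho b$. For every scenario $y$,*
$$\mathbb E_{\mathcal R(x)}\big[(\hat\tau-f(\mathcal S_0\cup\mathcal R(x),y))_+\big]\le\frac{M_y}{e}+\rho\sigma_y+(\delta+\sqrt\delta)\tau .$$

## 6 Conclusion and Discussion

For $q$-reliable instances with listed scenarios, the additive term of [1] can be removed exactly when $q\le\alpha$, unless P = NP. For $q$-reliable coverage, its best possible replacement is $\frac\Gamma e(q/\alpha-1)_+$, at the optimal multiplicative factor $1-1/e$.

Two constants remain open. For general submodular utilities with $q\le\alpha$, the best ratio over the whole class lies between $1/40$ and $1-1/e$. Lemma 4 does not extend directly, because it needs both parts of (3) to be submodular. For coverage at exactly $q=\alpha$, Theorem 3 has an additive error $\epsilon\tau^\star$, and we do not know whether it can be made multiplicative.

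## 7 Appendix

### 7.1 Cited tools

**Greedy [16] and continuous greedy [14].** Let $h$ be monotone submodular, and let $\mathcal B\subseteq\mathcal O\in\mathcal I$. Greedy extends $\mathcal B$ to a base $\mathcal S$ with $2h(\mathcal S)\ge h(\mathcal B)+h(\mathcal O)$. Continuous greedy with rounding extends it in polynomial time to $\mathcal S\in\mathcal I$ with $\mathbb E[h(\mathcal S)]\ge\rho h(\mathcal O)+h(\mathcal B)/e$. These are the usual guarantees, applied to $h(\mathcal B\cup\cdot)-h(\mathcal B)$ on the contracted matroid.

**Pipage rounding [14], [17, Appendix A].** Given $x$ in a matroid polytope, randomized pipage rounding returns an independent set $\mathcal T$ in polynomial time. It satisfies $\mathbb E[h(\mathcal T)]\ge\mathbb E[h(\mathcal R(x))]$ for every submodular $h$, monotone or not. The procedure does not use $h$.

**Multiple exchange [18].** For bases $\mathcal B$ and $\mathcal O$ and a partition $\mathcal B=\mathcal B_1\cup\mathcal B_2$, there is a partition $\mathcal O=\mathcal O_1\cup\mathcal O_2$ such that $\mathcal B_1\cup\mathcal O_2$ and $\mathcal B_2\cup\mathcal O_1$ are bases.

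**Maximum coverage [10].** Fix $\epsilon'>0$. Given $\mathcal C_1,\dots,\mathcal C_n\subseteq\Omega$ and $k$, it is NP-hard to distinguish two cases. In the YES case, some $k$ sets cover $\Omega$. In the NO case, any $k$ sets cover at most a fraction $\rho+\epsilon'$ of $\Omega$.

### 7.2 Proofs

**Proof of Lemma 1.** (a) Since $0\le f(\mathcal S,y)\le g(\mathcal S)$ and $\tau\le g(\mathcal S)$, we have $\min\{f(\mathcal S,y),\tau\}\ge\tau f(\mathcal S,y)/g(\mathcal S)$. Taking expectations gives $\mathbb E[(\tau-f(\mathcal S,y))_+]\le q\tau$.

(b) We have $\tau^\star=f(\mathcal S^\star,y)\le g(\mathcal S^\star)$ for some $y$. Also, $\mathrm{OPT}=H(\mathcal S^\star,\tau^\star)$ is at most $\tau^\star$, and it is at least $(1-\theta)\tau^\star$ by (a). The last claim follows from concavity and $H(\mathcal S^\star,0)=0$.

(c) For that $y$, let $\phi=\max_{i\in\mathcal S^\star}f(\{i\},y)$. Then $\phi\le\tau^\star\le n\phi$. Take $j=\lfloor\log_\kappa(6z/\phi)\rfloor$. ∎

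**Proof of Theorem 1.** Take a maximum coverage instance with $\epsilon'=\epsilon/\max\{1,\theta\}$. Create a sensor $i$ for each $\mathcal C_i$, and allow at most $k$ sensors.

Suppose $\theta\le1$. Let $\mathcal A_i=\mathcal C_i$, give each point of $\Omega$ weight $v/|\Omega|$, and let no sensor fail. Then $\mathrm{OPT}=v$ in the YES case, and $\mathrm{OPT}\le\rho v+\epsilon$ in the NO case.

Suppose $\theta>1$. Use one target of weight $1$, covered by every working sensor. Let $q_0=\alpha(1-v)<q$, and use the following scenarios, omitting any of probability zero.

- With probability $1-q$, all sensors work.
- With probability $q_0$, all sensors fail.
- For each $\omega\in\Omega$, with probability $(q-q_0)/|\Omega|$, exactly the sensors with $\omega\in\mathcal C_i$ work.

Each sensor fails with probability at most $q$. The utility is $0$ or $1$, so $\mathrm{CVaR}_\alpha(\mathcal S)=(1-\Pr[f(\mathcal S,y)=0]/\alpha)_+$.

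In the YES case, the least possible probability of zero utility is $q_0$, so $\mathrm{OPT}=v$. In the NO case, this probability is at least $q_0+(q-q_0)(1/e-\epsilon')$. Since $(q-q_0)/\alpha=\theta-1+v\le\theta$,
$$\mathrm{OPT}\le\Big(v-\frac{\theta-1+v}{e}+\epsilon\Big)_+=\Big(\rho v-\frac{\theta-1}{e}+\epsilon\Big)_+ .\qquad∎$$

**Proof of Theorem 2.** There are polynomially many thresholds, and $n+3$ seeds for each, so the running time is polynomial.

By Lemma 1(c), the algorithm tries some $\tau\in(\tau^\star/8,\tau^\star/6]$. Write $h=H(\cdot,\tau)$ and $\Lambda=(\theta-1)_+\tau$, and let $V$ be the CVaR of the output. Then $V\ge h(\mathcal S)$ for every set $\mathcal S$ found. By Lemma 1, $h(\mathcal S^\star)\ge\mathrm{OPT}/8\ge0$, and $h(\mathcal S)\ge-\Lambda$ whenever $g(\mathcal S)\ge\tau$. As $\Lambda\le(\theta-1)_+\Gamma/6$, it suffices to prove
$$5V\ge h(\mathcal S^\star)-4\Lambda.\tag{9}$$

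If some $i\in\mathcal S^\star$ has $g(\{i\})\ge\tau$, the seed $\{i\}$ gives $2V\ge h(\mathcal S^\star)-\Lambda$. This implies (9).

Otherwise, $\mathcal S^\star$ lies in the restriction used in stage b). Hence $g(\mathcal B)\ge g(\mathcal S^\star)/2\ge3\tau$. Each element there has nominal value below $\tau$, so $\tau\le g(\mathcal B_1)<2\tau$ and $g(\mathcal B_2)\ge g(\mathcal B)-g(\mathcal B_1)>\tau$.

Extend $\mathcal S^\star$ to a base $\mathcal O$ of the restriction, and split it by multiple exchange. The three seeds give
$$2V\ge h(\mathcal B_1)+h(\mathcal B_1\cup\mathcal O_2),\qquad 2V\ge h(\mathcal B_2)+h(\mathcal B_2\cup\mathcal O_1),\qquad V\ge h(\mathcal B).$$
Submodularity and monotonicity give
$$h(\mathcal B_1\cup\mathcal O_2)+h(\mathcal B_1\cup\mathcal O_1)\ge h(\mathcal O)+h(\mathcal B_1),$$
$$h(\mathcal B_2\cup\mathcal O_1)+h(\mathcal B)\ge h(\mathcal B_1\cup\mathcal O_1)+h(\mathcal B_2).$$
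Adding the five inequalities yields $5V\ge h(\mathcal O)+2h(\mathcal B_1)+2h(\mathcal B_2)$, which implies (9). ∎

**Proof of Lemma 2.** Order the indices so that $\lambda_j$ is nondecreasing. Split $[0,1]$ into consecutive intervals of lengths $\pi_j$. During interval $j$, let each element $i$ arrive independently at Poisson rate $z_i^j$, and set $\lambda(t)=\lambda_j$.

Let $\mathcal T_t$ be the set of elements that have arrived by time $t$, and let $\phi(t)=\mathbb E[h(\mathcal T_t)]$. By (8), $\phi'(t)\ge\lambda(t)-\phi(t)-\gamma$ inside each interval. Therefore
$$\phi(1)\ge\int_0^1e^{t-1}\lambda(t)\,dt-\gamma=\int_0^\infty\big(1-e^{-\pi\{\lambda_j>s\}}\big)\,ds-\gamma.$$
The equality holds because $\{t:\lambda(t)>s\}$ is a final segment of length $\pi\{\lambda_j>s\}$. Finally, $\mathcal T_1$ contains each $i$ independently with probability $1-e^{-x_i}\le x_i$, and $h$ is monotone. ∎

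**Proof of Lemma 3.** Assume $c>0$. Write $\mathcal R=\mathcal R(x)$ and $\bar h=\mathbb E[h(\mathcal R)]$. The differences $h(\mathcal R)-h(\mathcal R\setminus\{i\})$ lie in $[0,\delta\tau]$ and sum to at most $h(\mathcal R)$. The Efron–Stein inequality [19, Theorem 3.1] bounds the variance by the expected sum of their squares, so $\operatorname{Var}h(\mathcal R)\le\delta\tau\bar h$.

Since $(c-h(\mathcal R))_+\le(c/\bar h)(\bar h-h(\mathcal R))_+$, the expectation is at most $(c/\bar h)\sqrt{\delta\tau\bar h}\le\sqrt{\delta\tau c}\le\sqrt\delta\,\tau$. ∎

**Proof of Lemma 4.** Fix $y$, and abbreviate $m_y,N_y,M_y,\sigma_y,\mathcal R(x)$ to $m,N,M,\sigma,\mathcal R$. Write $(x,\mu_y,\nu_y)$ as a convex combination $\sum_j\pi_j(z^j,\mu_j,\nu_j)$ of points of the polytopes $Q_{y,\mathcal K_j}$. Define
$$F(s)=\pi\{\mu_j\le s\},\qquad G(s)=\pi\{\nu_j-b\le s\}.$$
By (5) and (6), $-b\le\nu_j-b\le\mu_j$ and $0\le\mu_j\le M$. Hence $F\le G$, the function $F$ vanishes on $s<0$, and
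$$\int_{-b}^M(G-F)\,ds=\sum_j\pi_j(\mu_j-\nu_j+b)=\sigma.\tag{10}$$
Set
$$c_1=\int_0^M\big(1-e^{G(s)-1}\big)\,ds\in[0,M],\qquad c_2=\int_{-b}^0\big(e^{G(s)-1}-e^{-1}\big)\,ds\ge0.$$

*New targets.* The sum $\sum_iz_i^j[N(\mathcal T+i)-N(\mathcal T)]$ equals $\sum_uw_uz^j(u,y)$, taken over the new targets that $\mathcal T$ misses in scenario $y$. By (6), this is at least $\nu_j-N(\mathcal T)$. Lemma 2 with $\lambda_j=\nu_j$ and $\gamma=0$ gives
$$\mathbb E[N(\mathcal R)]\ge\bar N:=\int_{-b}^M\big(1-e^{G(s)-1}\big)\,ds=\rho b+c_1-c_2.$$
Since $0\le\bar N\le b+M\le\tau$, Lemma 3 gives
$$\mathbb E[(\bar N-N(\mathcal R))_+]\le\sqrt\delta\,\tau.\tag{11}$$

*Old targets.* Let $h(\mathcal T)=\min\{M-m(\mathcal T),\,M-c_1\}$. This is a truncated coverage function, so it is normalized, monotone and submodular. We verify (8) with $\lambda_j=\min\{M-\mu_j,\,M-c_1\}$ and $\gamma=\delta\tau$.

Put $\mathcal T'=\mathcal T\cup\mathcal K_j$. Since $z^j=1$ on $\mathcal K_j$, submodularity shows that the left side of (8) is at least
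$$h(\mathcal T')-h(\mathcal T)+\sum_iz_i^j\,[h(\mathcal T'+i)-h(\mathcal T')].$$
If $h(\mathcal T')\ge M-c_1-\delta\tau$, this already gives (8).

Otherwise, (4) shows that adding an element with $z_i^j>0$ to $\mathcal T'$ lowers $m$ by at most $\delta\tau$, so the truncation is not reached. The last sum then equals $\sum_uw_uz^j(u,y)$, taken over the targets of $\mathcal U_0^y$ that $\mathcal T'$ misses in scenario $y$. By (5), it is at least
$$m(\mathcal T')-\mu_j=M-\mu_j-h(\mathcal T')\ge\lambda_j-h(\mathcal T').$$
So (8) holds in both cases.

Lemma 2 now gives $\mathbb E[h(\mathcal R)]\ge\int_{c_1}^M(1-e^{-F(s)})\,ds-\delta\tau$. Since $(m-c_1)_+=M-c_1-h$, we obtain
$$\mathbb E[(m(\mathcal R)-c_1)_+]\le\int_{c_1}^Me^{-F(s)}\,ds+\delta\tau.\tag{12}$$

*Combining the two parts.* Let $\psi=e^{G-1}\in[0,1]$. The definition of $c_1$ gives $\int_0^{c_1}\psi=\int_{c_1}^M(1-\psi)$. As $e^{-F}$ is nonincreasing, it follows that $\int_0^{c_1}\psi e^{-F}\ge\int_{c_1}^M(1-\psi)e^{-F}$. Therefore
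$$\int_{c_1}^Me^{-F}\le\int_0^M\psi e^{-F}=\int_0^Me^{G-F-1}.$$
By convexity, $e^{d-1}\le1/e+\rho d$ for $d\in[0,1]$. Apply this with $d=G-F$, both in the last integral and in $c_2$. With (10), we get
$$\int_{c_1}^Me^{-F}+c_2\le\frac Me+\rho\sigma.\tag{13}$$
By (3),
$$\hat\tau-f(\mathcal S_0\cup\mathcal R,y)=(m(\mathcal R)-c_1)+c_2+(\bar N-N(\mathcal R)).$$
Take positive parts and apply (11)–(13). ∎

**Proof of Theorem 3.** If $\theta\ge e$, the claimed bound is negative because $\mathrm{OPT}\le\tau^\star$. Assume $\theta<e$.

By Lemma 1(c), the algorithm tries some $\tau\in(\tau^\star/(1+\eta),\tau^\star]$. Write $H^\star=H(\mathcal S^\star,\tau)$. Lemma 1(b) gives $H^\star\ge\mathrm{OPT}-\eta\tau^\star$. Since $7\eta\le\epsilon$, it suffices to find a candidate with expected CVaR at least
$$\rho H^\star-\frac\tau e(\theta-1)_+-6\eta\tau.\tag{14}$$

*The seed.* Start from $\mathcal S_0=\emptyset$. While $g(\mathcal S_0)<\tau$ and some element of $\mathcal S^\star$ has nominal marginal value above $\delta\tau$, add that element. At most $1/\delta$ elements are added, so the algorithm tries this seed.

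If $a\ge\tau$, continuous greedy and Lemma 1(a) give expected value at least $\rho H^\star+(1-\theta)\tau/e$, which implies (14). Assume from now on that $a<\tau$. Then $\mathcal O=\mathcal S^\star\setminus\mathcal S_0$ lies in $\mathcal X'$.

*The value of the program.* Let $x$ be the indicator vector of $\mathcal O$. Set $\mu_y=m_y(\mathcal O)$ and $\nu_y=\min\{b+\mu_y,N_y(\mathcal O)\}$. For each $y$, build $\mathcal K\subseteq\mathcal O$ by repeatedly adding an element that lowers $m_y$ by more than $\delta\tau$, until none is left. As $M_y<\tau$, we have $|\mathcal K|\le1/\delta$, and $(x,\mu_y,\nu_y)\in Q_{y,\mathcal K}$.

The remaining constraints hold because $\mathcal S^\star\in\mathcal I$ and $g(\mathcal S^\star)-a\ge b$. By (3), this solution has $\sigma_y=(\tau-f(\mathcal S^\star,y))_+$. An optimal solution $(x,\mu,\nu)$, which we now fix, therefore satisfies
$$\frac1\alpha\,\mathbb E[\sigma_y]\le\tau-H^\star.\tag{15}$$

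*Mild and severe scenarios.* Using Lemma 4 in every scenario would multiply its error term by $1/\alpha$. We avoid this by treating scenarios with small losses separately.

For $u\in\mathcal U_1$, let $\beta_u=\beta/\max\{1,x(u)\}$, where $\beta\in(0,1]$ is chosen so that $\sum_{u\in\mathcal U_1}w_u\beta_ux(u)=b$. Such a $\beta$ exists by the coverage constraint in (7). Both $\beta_u$ and $\beta_ux(u)$ are at most $1$. Define
$$\hat N(\mathcal T)=\sum_{u\in\mathcal U_1}w_u\min\big\{1,\ \beta_u\,|\{i\in\mathcal T:u\in\mathcal A_i\}|\big\},\qquad L_y(\mathcal T)=\sum_{i\in\mathcal T}\ \sum_{u\in\mathcal U_1\cap(\mathcal A_i\setminus\mathcal A_i^y)}w_u\beta_u .$$
Comparing target by target shows that $N_y\ge\hat N-L_y$. The function $\hat N$ is monotone submodular, and $L_y$ is modular. The singleton values of both lie in $[0,\delta\tau]$.

Write $\mathcal R=\mathcal R(x)$. Since $\min\{1,\beta_uk\}\ge1-(1-\beta_u)^k$ for integers $k\ge0$,
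$$\mathbb E[\hat N(\mathcal R)]\ge\sum_{u\in\mathcal U_1}w_u\big(1-e^{-\beta_ux(u)}\big)\ge\rho b.$$
Let $\ell_y=\mathbb E_{\mathcal R}[L_y(\mathcal R)]$. Reliability gives $\mathbb E[\ell_y]\le qb$.

Call $y$ *severe* if $M_y+\ell_y>\eta\tau$, and *mild* otherwise. As $\mathbb E[M_y+\ell_y]\le q\tau$, Markov's inequality shows that the severe scenarios have probability at most $q/\eta$. Define
$$\Psi(\mathcal T)=(\rho b-\hat N(\mathcal T))_++\frac1\alpha\sum_{y\text{ severe}}p_y\,(\hat\tau-f(\mathcal S_0\cup\mathcal T,y))_++\frac1\alpha\sum_{y\text{ mild}}p_y\,(L_y(\mathcal T)-2\eta\tau)_+ .$$

*The function $\Psi$ controls CVaR.* For any $\mathcal T\subseteq\mathcal X'$, let $\tau'=\hat\tau-3\eta\tau-(\rho b-\hat N(\mathcal T))_+$. In a mild scenario, (3) gives
$$f(\mathcal S_0\cup\mathcal T,y)\ge a-\eta\tau+\hat N(\mathcal T)-L_y(\mathcal T)\ge\tau'+2\eta\tau-L_y(\mathcal T).$$
In a severe scenario we use only $\tau'\le\hat\tau$. Hence
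$$\mathrm{CVaR}_\alpha(\mathcal S_0\cup\mathcal T)\ge H(\mathcal S_0\cup\mathcal T,\tau')\ge\hat\tau-3\eta\tau-\Psi(\mathcal T).\tag{16}$$

*Rounding.* Each term of $\Psi$ is either the shortfall of a monotone submodular function below a constant, or a convex function of a nonnegative modular function. So $\Psi$ is supermodular, and the rounded set $\mathcal T$ satisfies $\mathbb E[\Psi(\mathcal T)]\le\mathbb E[\Psi(\mathcal R)]$. We bound the three terms of $\mathbb E[\Psi(\mathcal R)]$.

- The first is at most $\sqrt\delta\,\tau$, by Lemma 3.
- The second is at most $\theta a/e+\rho(\tau-H^\star)+(\theta/\eta)(\delta+\sqrt\delta)\tau$. This follows from Lemma 4, (15), and $M_y,\sigma_y\ge0$.
- In a mild scenario $\ell_y\le\eta\tau$, so $(L_y(\mathcal R)-2\eta\tau)_+\le(L_y(\mathcal R)-\ell_y)^2/(4\eta\tau)$. The variance of $L_y(\mathcal R)$ is at most $\delta\tau\ell_y$. The third term is therefore at most $\theta\delta\tau/(4\eta)$.

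With $\delta=\eta^4$, $\eta\le1/8$ and $\theta<e$, the error terms sum to at most $(\eta^2+e\eta+\tfrac54e\eta^3)\tau\le3\eta\tau$. Since $\hat\tau=\rho\tau+a/e$, inequality (16) yields
$$\mathbb E[\mathrm{CVaR}_\alpha(\mathcal S_0\cup\mathcal T)]\ge\rho H^\star+\frac ae(1-\theta)-6\eta\tau.$$
This implies (14), because $0\le a<\tau$. The statement for $\theta<1$ follows from $\mathrm{OPT}\ge(1-\theta)\tau^\star$.

*Running time.* There are $n^{O(1/\delta)}$ seeds and $n^{O(1/\delta)}$ sets $\mathcal K$. Each $Q_{y,\mathcal K}$ has a bounded linear description with one auxiliary variable per target. The convex hull of their union has a linear description of size polynomial in the total size of these descriptions [20]. The polytope $P$ can be separated in polynomial time [21]. The ellipsoid method therefore solves (7) within the stated time. ∎

## References

1. L. Zhou and P. Tokekar. An approximation algorithm for risk-averse submodular optimization. arXiv:1807.09358, 2018.
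2. L. Zhou and P. Tokekar. Risk-aware submodular optimization for multi-robot coordination. arXiv:2003.10492, 2020.
3. T. Maehara. Risk averse submodular utility maximization. *Operations Research Letters* 43, 2015.
4. N. Ohsaka and Y. Yoshida. Portfolio optimization for influence spread. *WWW*, 2017.
5. B. Wilder. Risk-sensitive submodular optimization. *AAAI*, 2018.
6. T. Soma and Y. Yoshida. Online risk-averse submodular maximization. *IJCAI*, 2021.
7. H.-H. Wu and S. Küçükyavuz. An exact method for constrained maximization of the conditional value-at-risk of a class of stochastic submodular functions. arXiv:1903.08318, 2019.
8. Y. Zhou, Y. Gu, D. Du, and H. Sun. Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634.
9. J. B. Orlin, A. S. Schulz, and R. Udwani. Robust monotone submodular function maximization. *Mathematical Programming* 172, 2018.
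10. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.
11. A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8, 2004.
12. C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
13. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
14. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40, 2011.
15. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 2002.
16. M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.
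17. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42, 2013.
18. C. Greene. A multiple exchange property for bases. *Proceedings of the AMS* 39, 1973.
19. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
20. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.
21. W. H. Cunningham. Testing membership in matroid polyhedra. *Journal of Combinatorial Theory, Series B* 36, 1984.
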